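# TOPOLOGICAL MAXIMUM PRINCIPLE AND ITS CONVERSE IN OPTIMAL CONTROL PROBLEMS WITH BOUNDED STATE VARIABLES

Claude

*Autonomous unpublished manuscript*

Optimal control problems with endpoint and state constraints, a compact control set and data continuously differentiable in the state are considered. No constraint qualification is assumed. It is proved that unit multipliers can be chosen continuously over the whole set of optimal relaxed controls, with an error in the maximum principle that tends to zero uniformly. This condition is called the topological maximum principle (t.m.p.). Conversely, if t.m.p. holds on the set of relaxed controls generating an admissible trajectory, then this trajectory becomes the unique optimum after terms with zero strict derivative are added to the functionals. These terms may depend on the whole control. T.m.p. gives new information only in abnormal problems. There it is strictly stronger than the maximum principle imposed at every generating control: each nonzero element of a homotopy group of a sphere occurs as an obstruction in a bilinear problem. For systems without state constraints, the method also gives a necessary and sufficient condition for local controllability by relaxed controls at a linear rate, stable under the same terms.

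## 1. Mathematical Programming Problem

Consider the problem

$$I(u)\to\max,\qquad u\in U, \tag{1.1}$$

$$\Phi(u)=0,\qquad G(u)\le 0. \tag{1.2}$$

Here $\Phi(u)\in R^q$ and $G(u)\in C(K)$, where $K$ is a compact metric space, possibly empty. Put $F=(I,\Phi,G)$ and measure its values by the largest of the three norms.

The set $U$ is a compact convex subset of a locally convex space, and its topology is given by a metric $\varrho$. It is also bounded in a norm with $\varrho(u,v)\le\|u-v\|$. Continuity and compactness refer to $\varrho$. Lipschitz constants refer to the norm unless otherwise stated.

We assume that $F$ is *smooth*. This means that $F$ is continuous and that

$$DF(u;v)=\lim_{\delta\downarrow0}\delta^{-1}\big(F(u+\delta(v-u))-F(u)\big)$$

exists, is affine in $v$ and is continuous on $U\times U$.

Let $S$ be a nonempty compact set of admissible points. Call $S$ *optimal* if, for some $\delta_0>0$, we have $I(v)\le I(u)$ whenever $u\in S$, $v$ is admissible and $\|v-u\|\le\delta_0$. The set of all solutions is an example.

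Call a map $R$ *negligible* on $S$ if it is continuous on $U$, vanishes on $S$, and its Lipschitz constant on the norm $\delta$-neighbourhood of $S$ tends to zero with $\delta$. Thus $F$ and $F+R$ have the same values and derivatives on $S$.

A *multiplier* is a triple $\Lambda=(\lambda_0,\lambda,\mu)$, where $\lambda_0\ge0$, $\lambda\in R^q$ and $\mu$ is a nonnegative measure on $K$. Its norm is $\lambda_0+|\lambda|+\mu(K)$. Write $\langle\Lambda,F\rangle=\lambda_0I+\lambda\cdot\Phi-\int G\,d\mu$ and define the *defect*

$$P(u,\Lambda)=\max_{v\in U}\langle\Lambda,DF(u;v)\rangle-\int G(u)\,d\mu. \tag{1.3}$$

For admissible $u$ both terms are nonnegative, and $P=0$ is the Fritz John rule. A multiplier with $P=0$ is called *exact*. Unit multipliers form a weak* compact set, on which $P$ is jointly continuous in $(u,\Lambda)$. Also, $P$ is sublinear in $\Lambda$.

Volin /1/ used penalties to obtain conditions of the form $P\to0$ along one maximizing sequence. Here the asymptotic form serves to connect the multipliers of different solutions.

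**Condition (T).** There is a norm-continuous family of unit multipliers $\Lambda(u,\alpha)$, $(u,\alpha)\in S\times[1,\infty)$, such that

$$\max_{u\in S}P(u,\Lambda(u,\alpha))\to0,\qquad\alpha\to\infty. \tag{1.4}$$

**Theorem 1.** Let $F$ be smooth and let $R$ be negligible on $S$, for example $R=0$. If $S$ is optimal for $F+R$, then (T) holds.

The proof rests on a separation lemma with a parameter.

**Lemma.** For each $C\ge1$ there are continuous positive functions $\eta(\alpha)$ and $\varepsilon(\alpha)$, with $\varepsilon(\alpha)\to0$ as $\alpha\to\infty$, that have the following property.

Let $\alpha\ge1$, $\pi_j\in[0,1]$ and $\ell_j\in R^q$ $(j=1,2,\dots)$ be continuous functions of a point $a$ in a metric space $\Omega$. Suppose that locally only finitely many $\pi_j$ are nonzero, and that

$$\max_j\pi_j=1,\qquad\sum_j\pi_j\le\alpha,\qquad|\ell_j|\le C.$$

Let $\gamma(a,\beta)\in R^q$ be continuous, where $\beta$ ranges over the probability vectors supported on $\{j:\pi_j(a)>0\}$, with the $l_1$ norm. Suppose that $|\gamma|\le1/\alpha$, that $\gamma$ has Lipschitz constant at most $\eta(\alpha)$ in $\beta$, and that always

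$$\sum_j\beta_j\ell_j+\gamma\ne0. \tag{1.5}$$

Then there is a continuous unit vector $e(a)$ such that $e\cdot\ell_j\le\varepsilon(\alpha)$ wherever $\pi_j=1$.

**Proof.** For $z\in R^q$ put

$$Z=\sum_j\pi_j\exp(z\cdot\ell_j),\qquad\beta_j(z)=\frac{\pi_j\exp(z\cdot\ell_j)}{Z},\qquad L(z)=\sum_j\beta_j(z)\ell_j.$$

Put also $\sigma=\exp(-\alpha^2)$ and

$$M=\sum_{j,k}\pi_j\pi_k(\ell_j-\ell_k)(\ell_j-\ell_k)^{\top},\qquad B=(\sigma\,\mathrm{Id}-M)^+,$$

where the plus sign denotes the positive part of a symmetric matrix. All these quantities are continuous in $(a,z)$. Consider the equation

$$L(z)+Bz+(|z|-\alpha)^+z+\gamma(a,\beta(z))=0. \tag{1.6}$$

The first three terms are locally Lipschitz monotone maps. The Jacobian of $L$ is

$$\tfrac12\sum_{j,k}\beta_j\beta_k(\ell_j-\ell_k)(\ell_j-\ell_k)^{\top}.$$

For $|z|\le\alpha+1$ we have $\beta_j\ge c_1\pi_j$, where $c_1=\alpha^{-1}\exp(-2C(\alpha+1))$. There the Jacobian of $L+B$ is at least $\frac12c_1^2(M+B)\ge c\,\mathrm{Id}$, with $c=\frac12c_1^2\sigma<1$. For $|z|\ge\alpha+1$ the Jacobian of the third term is at least $\mathrm{Id}$.

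The map $z\mapsto\beta(z)$ has Lipschitz constant at most $2C$. Take $\eta=c/(4C)$. Then the left side of (1.6) is strongly monotone with constant $c/2$. Hence (1.6) has a unique solution $z(a)$, and it is continuous in $a$.

At this solution put

$$y=Bz+(|z|-\alpha)^+z=-L-\gamma.$$

By (1.5), $y\ne0$. Define $e=y/|y|$. Since $z\cdot Bz\ge0$, each of the vectors $Bz$ and $(|z|-\alpha)^+z$ has length at most $|y|\le C+1$. In particular,

$$|z|\le\alpha+C+1,\qquad(|z|-\alpha)^+\le|y|/\alpha.$$

Let $\pi_j=1$. We estimate the three terms in

$$y\cdot\ell_j=y\cdot L+(|z|-\alpha)^+z\cdot(\ell_j-L)+Bz\cdot(\ell_j-L).$$

The first equals $-|y|^2-y\cdot\gamma$ and is at most $|y|/\alpha$.

By Jensen's inequality,

$$z\cdot\ell_j\le\ln Z=z\cdot L+\sum_k\beta_k\ln(\pi_k/\beta_k)\le z\cdot L+\ln\alpha.$$

So the second term is at most $|y|(\ln\alpha)/\alpha$.

For the third, $\beta_k\le\pi_k\exp(2C|z|)$, and $Bz$ lies in the spectral subspace on which $M\le\sigma$. Therefore

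$$|Bz\cdot(\ell_j-L)|^2\le\sum_k\beta_k|Bz\cdot(\ell_j-\ell_k)|^2\le\exp(2C|z|)\,\sigma|y|^2.$$

The assertion follows with $\varepsilon(\alpha)=(1+\ln\alpha)/\alpha+\exp\big(C(\alpha+C+1)-\alpha^2/2\big)$. ∎

The weights $\beta_j(z)$ are the usual exponential smoothing of a maximum. The matrix $B$ replaces the projection of the Lyapunov–Schmidt method and remains continuous when the rank of $M$ changes.

**Proof of Theorem 1.** Take a dense sequence $v_j$ in $U$. For $u\in S$ and a finite convex combination $v_\beta=\sum\beta_jv_j$, write

$$(F+R)(u+\delta(v_\beta-u))=F(u)+\delta DF(u;v_\beta)+\delta\Gamma(u,\delta,\beta). \tag{1.7}$$

The derivative of $F$ along a segment from $b$ to $b'$, at a point $c$ of it, is $DF(c;b')-DF(c;b)$. Since $DF$ is uniformly continuous and $R$ is negligible, both $\Gamma$ and its Lipschitz constant in $\beta$ tend to zero uniformly as $\delta\to0$.

Put $\ell_j=D\Phi(u;v_j)$ and

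$$m(u,v)=\min\Big\{DI(u;v),\ \min_K\big(-G(u)-DG(u;v)\big)\Big\},$$

$$\pi_j(u,\alpha)=\min\{1,(\alpha+1-j)^+\}\,\min\{1,(\alpha\,m(u,v_j)-1)^+\}.$$

Let $\Omega$ be the closed subset of $S\times[1,\infty)$ on which some $\pi_j$ equals 1. Choose a continuous $\delta(\alpha)\in(0,1]$ so small that $\|\Gamma\|\le1/\alpha$, the Lipschitz constant of $\Gamma$ is at most $\eta(\alpha)$, and the point in (1.7) is within $\delta_0$ of $u$.

If $\beta$ is supported on $\{j:\pi_j>0\}$, then $m(u,v_\beta)>1/\alpha$ by concavity. The point in (1.7) then satisfies the inequality constraint and has a larger objective than $u$. Hence it violates the equality constraint. This is (1.5), with $\gamma$ the $R^q$-component of $\Gamma$. The Lemma gives $e$ on $\Omega$. Extend it continuously, as a vector function, to $S\times[1,\infty)$.

The points $v_j$ with $j\le\alpha$ become dense as $\alpha\to\infty$. So there is a continuous positive $\varepsilon_1(\alpha)\to0$ such that

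$$m(u,v)\ge\varepsilon_1\quad\Longrightarrow\quad(u,\alpha)\in\Omega\ \text{ and }\ e\cdot D\Phi(u;v)<\varepsilon_1.$$

Thus $\max_v\min\{m,e\cdot D\Phi\}<\varepsilon_1$ on $\Omega$, and $\max_vm<\varepsilon_1$ outside $\Omega$. By the minimax theorem, each $(u,\alpha)$ has a nonnegative triple $(\lambda_0,\theta,\mu)$ with

$$\lambda_0+\theta+\mu(K)=1,\qquad P\big(u,(\lambda_0,\theta e,\mu)\big)<\varepsilon_1,$$

and with $\theta=0$ if $(u,\alpha)\notin\Omega$.

The same triple satisfies this inequality in a neighbourhood of $(u,\alpha)$. If $\theta>0$, shrink the neighbourhood so that $|e|>1/2$ on it. Average the triples by a subordinate locally finite partition of unity. The resulting multiplier $(\lambda_0,\theta e,\mu)$ is norm-continuous, has defect less than $\varepsilon_1$ and has norm at least $1/2$. Normalizing it gives (T). ∎

For the converse, suppose that $F$ has a constant value $\bar F=(\bar I,0,\bar G)$ on $S$. Let $d=\sup_ja_j$, where the functions $a_j\ge0$ are continuous on $U$ and have a common Lipschitz constant. Suppose that $d$ vanishes exactly on $S$ and that

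$$\langle\Lambda,F(u_k)-\bar F\rangle\le o(d(u_k))\quad\text{whenever }u_k\to u\in S\text{ and }\Lambda\text{ is exact at }u. \tag{1.8}$$

These assumptions hold automatically in the Corollary and in Theorem 4 below.

**Theorem 2.** Under these assumptions, (T) implies that there is a negligible $R$, with $R=o(d)$, such that $S$ is exactly the solution set of (1.1), (1.2) for $F+R$.

**Proof.** Choose $\lambda^*$ on $U\times[1,\infty)$, locally Lipschitz in $(\varrho,\alpha)$, with $|\lambda^*|\le1$ everywhere and $|\lambda^*(u,\alpha)-\lambda(u,\alpha)|\le1/\alpha$ for $u\in S$. Let $N(\alpha)$ be its Lipschitz constant on $U\times[1,\alpha+1]$. Since $d$ is lower semicontinuous,

$$\chi(r)=\sup\{\varrho(u,S):d(u)\le2r\}\to0,\qquad r\to0.$$

Choose $\alpha(r)$, piecewise linear in $\ln r$, tending to infinity as $r\to0$ so slowly that

$$N(\alpha(r))\big(\chi(r)+r+r|\alpha'(r)|\big)\to0. \tag{1.9}$$

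Put $\tilde\lambda(u,r)=\lambda^*(u,\alpha(r))$ and consider the system

$$I(u)\ge\bar I+\omega,\qquad\Phi(u)=\omega\tilde\lambda(u,r),\qquad G(u)\le-\omega. \tag{1.10}$$

Let $\omega_0(r)$ be the supremum of those $\omega\ge0$ for which it has a solution with $d(u)\le2r$. This function is bounded. We claim that $\omega_0(r)=o(r)$.

Take such solutions $(u_k,\omega_k)$ with $r_k\to0$, and let $u'_k\in S$ be $\varrho$-nearest to $u_k$. Along a subsequence, $u_k\to u\in S$ and $\Lambda(u'_k,\alpha(r_k))$ converges weak* to an exact unit multiplier $\Lambda$ at $u$. By (1.9), $\tilde\lambda(u_k,r_k)\to\lambda$. Since $\int\bar G\,d\mu=0$, (1.8) and (1.10) give

$$\omega_k\big(\lambda_0+|\lambda|^2+\mu(K)+o(1)\big)\le o(r_k).$$

Here $\lambda_0+|\lambda|^2+\mu(K)\ge3/4$, which proves the claim.

Now put

$$\omega(r)=\int_0^{2r}\Big(s+\sup_{0<\tau\le s}\frac{\omega_0(\tau)}{\tau}\Big)ds.$$

Then $\omega(r)>\omega_0(r)$ for $r>0$, and $\omega'(r)\to0$ as $r\to0$. Let $E(r)$ be the set of all $u\in U$ satisfying (1.10) with $\omega=\omega(r)$. On $E(r)$ we have $d>2r$.

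The function $d$ need not be continuous, so we replace it. Take $r_0>\sup d$ and $r_n=2^{-n}r_0$. The union $E_n$ of the sets $E(r)$, $r_n/2\le r\le r_n$, is compact, and $d>r_n$ on it. Choose $j_n>n$ such that $d_n=\max_{j\le j_n}a_j$ exceeds $r_n$ on $E_n$. Put

$$\tilde d=\sup_{n\ge0}\min\{d_n,2r_n\}.$$

This function is continuous, Lipschitz, at most $d$, and positive outside $S$. Moreover, $\tilde d>r$ on $E(r)$ for $0<r\le r_0$.

Define $R=0$ on $S$ and, outside $S$,

$$R(u)=\omega(r)\big(-1,\,-\tilde\lambda(u,r),\,1\big),\qquad r=\tilde d(u).$$

By (1.9), the Lipschitz constant of $\omega(r)\tilde\lambda(u,r)$ on $U\times[0,\delta]$ tends to zero with $\delta$. Hence $R$ is negligible, and $\|R\|\le\omega(d)=o(d)$.

Suppose that $u\notin S$ is admissible for $F+R$ and has objective at least $\bar I$. Then $u\in E(r)$ with $r=\tilde d(u)$, which contradicts $\tilde d>r$ on $E(r)$. ∎

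**Corollary.** Let $I,\Phi$ be of class $C^1$ on a closed ball $U\subset R^n$, with no inequality constraints. Let $S$ be a compact subset of its interior on which $\Phi=0$ and $I$ is constant. Then (T) holds if and only if $S$ is the solution set of some $C^1$ problem with the same values and gradients on $S$.

**Proof.** One direction is Theorem 1. For the other, take $d=\operatorname{dist}(\cdot,S)$. Condition (1.8) holds because the gradient of $\langle\Lambda,F\rangle$ is continuous and vanishes at $u$. Theorem 2 gives a Lipschitz $R$ such that, outside $S$, the map $F+R$ misses the closed set $[\bar I,\infty)\times\{0\}$. A sufficiently fine smoothing of $R$ outside $S$ preserves this property and gives a $C^1$ map with zero value and derivative on $S$. ∎

For instance, suppose that the Jacobian of $(I,\Phi)$ has constant rank on such a solution set. The relations $\lambda_0\nabla I+\sum\lambda_i\nabla\Phi_i=0$ then form a vector bundle over $S$. Projecting $\Lambda(\cdot,\alpha)$ onto it, with $\alpha$ large, gives a section without zeros. In particular, this bundle cannot be a Möbius band.

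**Remark.** Condition (T) always implies that each point of $S$ has an exact unit multiplier. The reverse implication holds if there are no $u\in S$ and $\lambda\ne0$ with $\lambda\cdot D\Phi(u;\cdot)\equiv0$.

Indeed, average exact unit multipliers by a partition of unity on $S\times[1,\infty)$ whose supports shrink as $\alpha\to\infty$, as in Cellina's approximation theorem /2/. The defects tend to zero. If the norms tended to zero along a sequence with $\alpha\to\infty$, we would obtain a probability distribution on the exact unit multipliers at one point, with mean zero. Almost all of them would satisfy $\lambda_0=0$, $\mu=0$ and $\lambda\cdot D\Phi\equiv0$, which is excluded.

So Theorem 1 is new precisely in the abnormal case, where averaging can destroy nontriviality. Parametric variational principles such as /3/ require convexity assumptions that are absent here. The idea of testing an optimum condition by perturbing the problem until the point becomes optimal is found in /4,5/.

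## 2. Optimal Control Problem

Consider the problem

$$\varphi_0(x(t_1))\to\max,\qquad\dot x=f(x,u,t),\quad u(t)\in V,\quad t\in T=[t_0,t_1],\quad x(t_0)=x^0, \tag{2.1}$$

$$\varphi(x(t_1))=0,\qquad g(x(t),t)\le0. \tag{2.2}$$

The dimensions of $x,\varphi,g$ are $n,q,s$. We assume the following.

- The set $V\subset R^m$ is compact.
- The functions $f,f_x$ are continuous in $(x,u)$ and measurable in $t$, and $f(0,u,t)$ and $f_x$ are bounded.
- The functions $\varphi_0,\varphi$ are of class $C^1$, and $g,g_x$ are continuous in $(x,t)$.

Let $U$ be the set of relaxed controls, that is, measurable families $\nu=(\nu_t)$ of probability measures on $V$. Write $f(x,\nu_t,t)=\int f(x,u,t)\,d\nu_t(u)$, and denote the corresponding trajectory by $x_\nu$.

We use the following facts from /6/. The set $U$ is compact and metrizable in the weak* topology of $L_1(T,C(V))^*$. Ordinary controls are dense in it. The map $\nu\mapsto x_\nu\in C(T,R^n)$ is continuous. Thus the optimal relaxed controls are the limit points of the generalized solutions of /1/.

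Put

$$\|\nu-\nu'\|=\int_T|\nu_t-\nu'_t|(V)\,dt,\qquad F(\nu)=\big(\varphi_0(x_\nu(t_1)),\ \varphi(x_\nu(t_1)),\ g(x_\nu(\cdot),\cdot)\big),$$

with $K=T\times\{1,\dots,s\}$. A metric $\varrho$ dominated by this norm is obtained from a dense sequence of continuous test functions bounded by 1.

The derivative is $DF(\nu;v)=(\varphi_{0x}\xi(t_1),\varphi_x\xi(t_1),g_x\xi)$, where

$$\dot\xi=f_x(x_\nu,\nu_t,t)\xi+f(x_\nu,v_t,t)-f(x_\nu,\nu_t,t),\qquad\xi(t_0)=0.$$

If $(\nu,v)$ converges, the coefficients of this equation converge weak* and the solutions are equi-Lipschitz. By uniqueness the solutions converge uniformly. Hence $F$ is smooth.

For a multiplier $\Lambda$, define the row vector $\psi$ along $x_\nu$ by

$$\psi(t)=\lambda_0\varphi_{0x}+\lambda^{\top}\varphi_x+\int_t^{t_1}\psi f_x(x_\nu,\nu_\tau,\tau)\,d\tau-\sum_i\int_{(t,t_1]}g_{ix}\,d\mu_i. \tag{2.3}$$

For any absolutely continuous $\xi$ with $\xi(t_0)=0$, integration by parts gives

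$$\big\langle\Lambda,(\varphi_{0x}\xi(t_1),\varphi_x\xi(t_1),g_x\xi)\big\rangle=\int_T\psi\big(\dot\xi-f_x(x_\nu,\nu_t,t)\xi\big)dt. \tag{2.4}$$

Consequently, with $H(x,\psi,u,t)=\psi f(x,u,t)$, the defect (1.3) is

$$P(\nu,\Lambda)=\int_T\Big(\max_{u\in V}H(x_\nu,\psi,u,t)-H(x_\nu,\psi,\nu_t,t)\Big)dt-\sum_i\int_Tg_i(x_\nu,t)\,d\mu_i. \tag{2.5}$$

For a trajectory $\bar x$, let $S(\bar x)=\{\nu:x_\nu=\bar x\}$. This set is compact. It can be large, and its elements can have different adjoint equations.

**Theorem 3 (t.m.p.).** Under the assumptions of this section, let $S$ be either the set of all optimal relaxed controls, assumed nonempty, or the set $S(\bar x)$, where $\bar x$ is a strong local maximizer among admissible relaxed trajectories. Then there are unit multipliers $\Lambda(\nu,\alpha)$, continuous on $S\times[1,\infty)$, for which (2.5) tends to zero uniformly in $\nu\in S$ as $\alpha\to\infty$.

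**Proof.** By Gronwall's inequality, $\|x_\nu-x_{\nu'}\|_C\le\mathrm{const}\,\|\nu-\nu'\|$. So in both cases $S$ is optimal in the sense of Section 1, and Theorem 1 applies. ∎

**Theorem 4.** Under the same assumptions, let $\bar x$ be any admissible relaxed trajectory. The following are equivalent.

(a) T.m.p., that is, condition (T) with defect (2.5), holds on $S(\bar x)$.

(b) For some $R$ negligible on $S(\bar x)$, the solution set of the problem with functionals $F+R$ is exactly $S(\bar x)$.

In (b) one may also require $R(\nu)=o(\|\dot x_\nu-\dot{\bar x}\|_{L_1})$.

**Proof.** Theorem 1 gives (b)⇒(a). For the converse we verify the assumptions of Theorem 2. Clearly $F$ is constant on $S(\bar x)$. Put

$$b_\nu(t)=f(\bar x(t),\nu_t,t)-\dot{\bar x}(t),\qquad A_\nu(t)=f_x(\bar x(t),\nu_t,t),\qquad d(\nu)=\|b_\nu\|_{L_1}. \tag{2.6}$$

Then $d=\sup_j|\int\zeta_j\cdot b_\nu\,dt|$, where the $\zeta_j$ are dense in the unit ball of $C(T,R^n)$. These functionals are continuous and have a common Lipschitz constant.

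For $\Delta=x_\nu-\bar x$ we have $|\dot\Delta-b_\nu|\le\mathrm{const}\,|\Delta|$. Hence $d(\nu)$ and $\|\dot\Delta\|_{L_1}$ are bounded by constant multiples of each other.

Let $\nu_k\to\nu\in S(\bar x)$, let $d_k=d(\nu_k)>0$, and let $\Lambda$ be exact at $\nu$. Then $\Delta_k\to0$ uniformly. By dominated convergence, $\dot\Delta_k=b_{\nu_k}+A_{\nu_k}\Delta_k+o(d_k)$ in $L_1$. Formula (2.4) gives

$$\langle\Lambda,F(\nu_k)-\bar F\rangle=\int_T\psi b_{\nu_k}dt+\int_T\psi(A_{\nu_k}-A_\nu)\Delta_k\,dt+o(d_k).$$

The first integral is nonpositive by the maximum condition. The functions $\Delta_k/d_k$ are bounded in $W^{1,1}$ and hence precompact in $L_1$, while $A_{\nu_k}\to A_\nu$ weak* in $L_\infty$. So the second integral is $o(d_k)$. This proves (1.8). ∎

The maximum principle with measure multipliers, for one control at a time, is classical /6,7/. The closest earlier results attach a whole family of maximum principles to one trajectory. These are the theorems of Kaśkosz and Łojasiewicz /8/ and of Avakov and Magaril-Il'yaev /9/. They impose no relation between the multipliers of different members of the family. The asymptotic principles in /1,10/ concern one control or one sequence.

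By Theorem 4, t.m.p. implies every necessary condition that is valid for all problems $F+R$ and depends only on the values and derivatives of the functionals on $S(\bar x)$. The terms $R$ need not have the pointwise form (2.1), (2.2). Theorem 4 therefore makes no claim about conditions that use this form or use derivatives away from $\bar x$, such as Goh's condition or Theorem 2 of /1/.

## 3. Bilinear Problem

When $f=a(t)x+b(u,t)$ and the remaining data are affine in $x$, the asymptotic principle of /1/ is sufficient for optimality. We now let the matrix depend on the control.

Let $Q(p)=\sum_{|\kappa|\le N}c_\kappa p^\kappa$ be a polynomial map $R^k\to R^q$, where $\kappa$ is a multi-index. Take $T=[0,2]$, controls $(v,u)\in[0,1]\times[-1,1]^k$, and coordinates $x_\kappa$, $|\kappa|\le N$, with $x(0)=0$. Denote the unit multi-indices by $e_i$. The system is

$$\begin{aligned}&\dot x_0=v,\qquad\dot x_\kappa=0\quad(\kappa\ne0),&&0\le t<1,\\&\dot x_\kappa=\sum_{i:\,\kappa_i>0}\kappa_iu_ix_{\kappa-e_i},&&1\le t\le2.\end{aligned} \tag{3.1}$$

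Put $\varphi_0(x)=x_0$ and $\varphi(x)=\sum c_\kappa x_\kappa$, with no state constraints.

Let $w=\int_0^1v\,dt$ and $p=\int_1^2u\,dt$, using mean values for relaxed controls. Then $x_\kappa(2)=wp^\kappa$, so $F=(w,wQ(p))$. For $\bar x=0$ the set $S(\bar x)$ is given by $w=0$, and on it

$$P(\nu,\Lambda)=\big(\lambda_0+\lambda\cdot Q(p)\big)^+. \tag{3.2}$$

We say that another problem of Section 2 has the *same first-order data* if it has the same $T,V,x^0$, the same $f,f_x$ along $\bar x$ for all control values, and the same values and derivatives of the endpoint functions at $\bar x(2)$, again without state constraints.

**Theorem 5.** Suppose that $Q$ has no zeros on the boundary of the cube $[-1,1]^k$. Let $h$ be the map $Q/|Q|$ from this boundary to $S^{q-1}$.

(i) Every control in $S(\bar x)$ has an exact unit multiplier. Every sequence of ordinary controls whose trajectories tend to $\bar x$ satisfies the conclusion of Theorem 2 of /1/.

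(ii) If $h$ is not null-homotopic, then t.m.p. fails. Hence $\bar x$ is not a strong local maximizer among relaxed trajectories in any problem with the same first-order data.

(iii) If $h$ is null-homotopic and $Q$ is homogeneous of degree $N\ge2$, then $\bar x$ is the only admissible trajectory of some problem with the same first-order data. Only $\varphi$ has to be changed.

**Proof.** (i) If $Q(p)=0$, take $\lambda_0=0$ and any unit $\lambda$. Otherwise $\lambda_0=1$, $\lambda=-Q(p)/|Q(p)|^2$ is exact and can be normalized.

The zeros of $Q$ are nowhere dense. So a sequence of controls with $w\to0$ can be changed by $o(1)$ in $L_1$ to satisfy $w=0$ and $Q(p)\ne0$. The new controls are admissible and satisfy the maximum principle exactly with $\lambda_0=1$. This gives the conclusion of Theorem 2 of /1/.

(ii) Suppose that t.m.p. holds, and restrict it to the constant controls $(v,u)=(0,p)$. For each $0<\varepsilon<1/4$ we get continuous unit multipliers on the cube with $\lambda_0+\lambda\cdot Q\le\varepsilon$.

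The map $Q-2\varepsilon\lambda$ has no zero. Indeed, at a zero we would have $\lambda_0+2\varepsilon|\lambda|^2\le\varepsilon$. This forces both $|\lambda|\ge1-\varepsilon$ and $|\lambda|^2\le1/2$, which is impossible. For small $\varepsilon$ the map is homotopic to $Q$ on the boundary through maps without zeros. So $h$ is null-homotopic, a contradiction.

(iii) There is a smooth map $\hat Q:R^k\to R^q\setminus\{0\}$ such that $E=\hat Q-Q$ has compact support. Put $y=(x_{e_1},\dots,x_{e_k})$. Add to $\varphi$ the function equal to $x_0^{N+1}E(y/x_0^2)$ for $x_0>0$ and to zero for $x_0\le0$. Its derivatives are $O(x_0^{N-1})$ as $x_0\downarrow0$, uniformly in $y$. So it is $C^1$, with zero value and derivative at $x=0$. For $w>0$ the new endpoint value is $w^{N+1}\hat Q(p/w)\ne0$. ∎

By the Weierstrass approximation theorem, every element of $\pi_{k-1}(S^{q-1})$ is represented by some $Q$. For the Hopf map $Q(p)=p\,\mathbf i\,\bar p$, with $p$ a quaternion, case (ii) applies although $h$ induces zero on reduced homology. The proof of (ii) uses the classical notion of a stable value of a map /11/.

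Three examples show that the form of Theorem 3 cannot be simplified.

**Example 1 (a constant multiplier need not exist).** Let $k=1$ and $Q(p)=(p,2p^2-1)$. Since $Q$ has no zeros, $\bar x$ is optimal. The origin is interior to the triangle with vertices $Q(-1),Q(0),Q(1)$. By (3.2), the three corresponding constant controls have no common exact unit multiplier. A sequence that runs through them cyclically is a generalized solution. Thus Theorem 3 of /1/, which has one multiplier for the sequence, must be understood after passing to a subsequence.

**Example 2 (exact continuous multipliers need not exist).** Identify $R^2$ with the complex plane and let

$$Q(p)=\big(\operatorname{Re}p^3,\ \operatorname{Im}p^3,\ |p|^2\operatorname{Re}p\big).$$

Since $\pi_1(S^2)=0$, case (iii) gives a problem in which $\bar x$ is optimal. Suppose that exact unit multipliers depend continuously on $p$. By homogeneity and continuity, $\lambda(0)\cdot Q(p)\le0$ for all $p$. The components of $Q$ are odd and linearly independent, so $\lambda(0)=0$. Also $\lambda_0(0)=0$ by (3.2), a contradiction.

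**Example 3 (continuous differentiability is needed).** Let $Q$ be the Hopf map composed with the squaring of quaternions. It is homogeneous of degree 4 and represents twice the generator of $\pi_3(S^2)=\mathbb Z$. Add a coordinate $z$ with

$$\dot z=v_1\in[-1,1],\qquad z(0)=0,$$

and the constraint $z(2)=0$. This adds $2|\lambda_z|$ to (3.2), so t.m.p. still fails by the argument of (ii).

The map $(p,\zeta)\mapsto(Q(p),\zeta)$ represents the suspension of this class. The suspension vanishes, because $\pi_4(S^3)=\mathbb Z_2$ /12/. Hence a smooth compactly supported correction $(E_1,E_2)$ removes the zero of this map. For $x_0>0$, add to the constraint $(\varphi,z)$ the term

$$\big(x_0^5E_1,\ x_0^2E_2\big)\big(y/x_0^2,\ z/x_0^2\big).$$

As in (iii), no trajectory with $w>0$ is now admissible, so $\bar x$ is optimal. The added term is locally Lipschitz and $O(x_0^2)$. It is therefore differentiable at the origin, with zero derivative.

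The usual multiplier rule remains true for data that are continuous and differentiable only at the optimum, and is then proved by Brouwer's theorem /13,14/. Example 3 shows that t.m.p. does not extend to such data. In particular, the small Lipschitz constant in the Lemma is essential.

## 4. Dual Criterion of Controllability

Keep the assumptions of Section 2, but omit the objective and the state constraints. Let $\Phi(\nu)=\varphi(x_\nu(t_1))$ vanish on $S=S(\bar x)$, and write $P(\nu,\lambda)=\max_v\lambda\cdot D\Phi(\nu;v)$.

We say that $\Phi+R$ *covers* at $\bar x$ if, for some constant $c$, every sufficiently small $y\in R^q$ equals $(\Phi+R)(\nu)$ for a relaxed control with $d(\nu)\le c|y|$. Here $d$ is given by (2.6). For $R=0$ this is local controllability along $\bar x$ at a linear rate in $W^{1,1}$.

**Theorem 6.** Exactly one of the following holds.

(a) The map $\Phi+R$ covers at $\bar x$ for every $R$ negligible on $S$.

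(b) For every $\varepsilon>0$ there are a unit vector $e$ and a continuous unit vector field $\lambda$ on $S$ such that

$$P(\nu,\lambda(\nu))\le\varepsilon,\qquad\lambda(\nu)\cdot e\ge-\varepsilon\qquad(\nu\in S). \tag{4.1}$$

**Proof.** Suppose that some $\Phi+R$ does not cover. Then there are nonzero $y_k\to0$ that are not attained with $d\le k|y_k|$. Fix $0<\theta<1$ and a large integer $\alpha$. In the Lemma take $\Omega=S$, with $\pi_j=1$ for $j\le\alpha$ and $\pi_j=0$ otherwise. Put

$$e=y_k/|y_k|,\qquad\ell_j=D\Phi(\nu;v_j)-\theta e.$$

Let $\gamma$ be the remainder in (1.7) for $\delta=|y_k|/\theta$. Since $d(\nu+\delta(v_\beta-\nu))=\delta\,d(v_\beta)$, all assumptions of the Lemma hold for large $k$.

If $\alpha$ was chosen large enough, the resulting unit field $\lambda$ satisfies

$$\lambda(\nu)\cdot\big(D\Phi(\nu;v)-\theta e\big)\le\theta^2\qquad(\nu\in S,\ v\in U).$$

Thus $P\le2\theta$, and the choice $v=\nu$ gives $\lambda\cdot e\ge-\theta$. This proves (b).

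Conversely, suppose that (b) holds, and take pairs $(e_k,\lambda_k)$ with errors tending to zero. After approximation and extension we may assume that $\lambda_k$ is $\varrho$-Lipschitz on $U$, with $|\lambda_k|\le1$ everywhere and $|\lambda_k|=1$ near $S$. Choose $r_k\to0$ so that, on $\{d\le r_k\}$, we have $|\lambda_k|=1$ and the errors in (4.1) still tend to zero. Then there are positive $\varepsilon_k\to0$ such that

$$\lambda_k(\nu)\cdot e_k\ge-\varepsilon_k,\qquad\lambda_k(\nu)\cdot\Phi(\nu)\le\varepsilon_kd(\nu)\qquad\text{if }d(\nu)\le r_k. \tag{4.2}$$

Indeed, if the second estimate failed by a fixed multiple of $d$, a subsequence of the offending pairs $(\nu,\lambda_k(\nu))$ would converge to a point of $S$ and an exact multiplier there. Since $|\Phi|\le\mathrm{const}\cdot d$, this would contradict (1.8).

Let $\chi$ be a Lipschitz function with values in $[0,1]$, equal to 1 on $[1/2,2]$ and to 0 outside $[1/4,4]$. Discard finitely many indices so that $\varepsilon_k\le1/64$. Choose $\delta_k>0$ with $\delta_{k+1}<\delta_k/16$, $\varepsilon_k^{-1/4}\delta_k\le r_k$ and $\delta_k\operatorname{Lip}\lambda_k\le1$. Put

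$$R(\nu)=-\sum_k\varepsilon_k^{1/2}\delta_k\,\chi\big(|\Phi(\nu)|/\delta_k\big)\lambda_k(\nu).$$

The summands have disjoint supports and Lipschitz constants $O(\varepsilon_k^{1/2})$. Thus $R$ is negligible, and $|R|\le|\Phi|/2$.

Suppose that $(\Phi+R)(\nu)=\delta_ke_k$ with $d(\nu)\le\varepsilon_k^{-1/4}\delta_k$. Then $|\Phi(\nu)|/\delta_k\in[1/2,2]$. Multiplying the equation by $\lambda_k(\nu)$ and using (4.2), we obtain

$$-\varepsilon_k\le\varepsilon_k^{3/4}-\varepsilon_k^{1/2}.$$

This is false for large $k$. Hence $\Phi+R$ does not cover, and (a) fails. ∎

The classical sufficient condition for controllability /6/ is that some $\nu\in S$ has no exact unit multiplier. It excludes (b) at once, but it is not necessary for (a).

**Example 4.** In (3.1) take $k=1$ and $Q(p)=(1+ip)^5\in\mathbb C=R^2$. Each linearized system reaches only a segment of one ray, so every $\nu\in S$ has an exact unit multiplier.

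Here $|Q|\ge1$, and $\arg Q$ runs over $[-5\pi/4,5\pi/4]$. For any unit vector $e$ there is therefore an interval of $p$ on which the angle from $e$ to $Q(p)$ runs from $-\pi/4$ to $\pi/4$. If (4.1) held with small $\varepsilon$, then $\lambda$ would lie on opposite sides of the line through $e$ at the two ends of this interval. It cannot pass through $-e$, so it would equal $e$ somewhere. There $\lambda\cdot Q\ge1/\sqrt2$, a contradiction.

Thus (b) fails. Every system of Section 2 with these first-order data covers at $\bar x$, although none of its linearizations along $\bar x$ does.
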